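# On the limits of the Wagner–Whitin description of the discrete lot-sizing and scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Wagner–Whitin costs, the single-item discrete lot-sizing and scheduling problem on $T$ periods is solved by $O(T^2)$ valid inequalities in the original variables. We show that this fails as soon as the Wagner–Whitin condition is dropped in one period, a second identical machine is added, or backlogging is allowed. In each case there are instances for which every system of valid inequalities in the original variables that gives the optimal value for all admitted costs has $2^{\Omega(T)}$ members. Moreover, for a constant $\varepsilon>0$, every vector of positive integers with at most $\varepsilon\sqrt T$ bits occurs in such a system, up to scaling, as the coefficients of consecutive stock variables.

*Keywords:* Lot-sizing; Polyhedral combinatorics; Lower bounds

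## 1. Introduction

Cutting plane methods for production planning rely on linear descriptions of single-item models. For the discrete lot-sizing and scheduling problem (DLSP), a compact description with additional variables was given by van Hoesel and Kolen [14]. No complete description is known in the original production and startup variables.

Pochet and Wolsey [9] showed that several lot-sizing models need far fewer inequalities when the costs have the Wagner–Whitin property, that is, when early production gives no saving in unit costs. Their models include one with backlogging. Van Eijl and van Hoesel [12] obtained such a result for DLSP: $O(T^2)$ inequalities, in which the variables have integer coefficients of absolute value at most $T$, suffice for all Wagner–Whitin costs. One might expect a slightly more general problem to need only a few more classes of inequalities.

We show that this is false for three small generalizations: a single period in which the cost condition may fail, two or more identical machines, and backlogging. Each requires exponentially many valid inequalities, and arbitrary integer vectors of bounded total length appear among their coefficients. In particular, the DLSP polytope itself has facets with coefficients of size $2^{\Omega(\sqrt T)}$. To our knowledge, no superpolynomial bound on these coefficients was known, even for unrestricted costs. Section 2 describes the models and states the results. Section 3 contains the proofs.

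## 2. The DLSP just beyond Wagner–Whitin costs

In each of $T$ periods a machine produces one unit or nothing. The demand in period $t$ is $d_t\in\{0,1\}$. The variable $x_t$ indicates production and $y_t$ indicates a startup. As in [12], we write $x_{t,t'}$ for $x_t+\dots+x_{t'}$, and similarly for $y$ and $d$. The problem is

$$\min\ \sum_{t=1}^T (f_ty_t+c_tx_t) \tag{1}$$

$$\text{s.t.}\quad x_{1,t}\ge d_{1,t}\qquad (1\le t<T), \tag{2}$$

$$x_{1,T}=d_{1,T}, \tag{3}$$

$$x_t\le x_{t-1}+y_t\qquad(1\le t\le T,\ x_0=0), \tag{4}$$

$$x_t,y_t\in\{0,1\}\qquad(1\le t\le T). \tag{5}$$

Holding costs are included in $c_t$, so the Wagner–Whitin property reads $c_t\ge c_{t+1}$ for all $t<T$. All costs in this paper are nonnegative.

For every $n\ge1$ we define three instances *of order $n$*, each with a class of *admitted* objective functions.

**DLSP-I (one increase).** The constraints are (2)–(5), with $T=3n$ and unit demand in the last $n$ periods only. An objective (1) is admitted if $c_t\ge c_{t+1}$ for all $t\ne n$.

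**DLSP-M (identical machines).** Fix any $K\ge2$ and replace (5) by $x_t,y_t\in\{0,\dots,K\}$. Let $T=10n$, with $d_t=K-2$ for $t\le7n$ and $d_t=K$ for $t>7n$. An objective (1) is admitted if $c_t\ge c_{t+1}$ for all $t$.

**DLSP-B (backlogging).** Add backlog variables $r_t\ge0$ for $t<T$, which count as original variables. Replace (2) by $s_t\ge0$, where $s_t:=x_{1,t}+r_t-d_{1,t}$ is the stock. Let $T=6n+4$, with unit demand in the periods $n+2,\dots,2n+2$ and $5n+4,\dots,6n+4$ only. The admitted objectives are $\sum_t f_ty_t+\sum_{t<T}(h_ts_t+b_tr_t)$ with $f,h,b\ge0$. This is the usual form of Wagner–Whitin costs with backlogging.

Classes of facets of DLSP are given by van Hoesel [13] and van Eijl [11]. Magnanti and Vachani [6] and Magnanti and Sastry [5] treat a model that also has setups. Vanderbeck and Wolsey [10] and Gicquel, Wolsey and Minoux [3] derive inequalities for identical machines. Miller and Wolsey [8] give integral formulations for discrete lot-sizing with backlogging but without startups.

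All our bounds come from one family of inequalities. Let $A:\{0,\dots,n\}\to\mathbb R$ and $C:\mathbb Z\to\mathbb R$, and put $\gamma_\ell=C(\ell)-C(\ell-1)$. We call $(A,C)$ a *profile of order $n$* if

$$C(\ell)=0\ \ (\ell\le0),\qquad \gamma_1\ge\gamma_2\ge\dots\ge1,\qquad A(0)=0,\qquad A(n)\le2n,$$

and

$$A(j)-A(i)\le C(j-i)\qquad(0\le i,j\le n). \tag{6}$$

Taking $j<i$ in (6) shows that $A$ is nondecreasing.

**Lemma 1.** *For every profile of order $n$, the feasible solutions of DLSP-I satisfy*

$$\sum_{i=1}^nA(i)\,y_{n+1-i}+\sum_{\ell=1}^n\gamma_\ell\,x_{n+\ell}+A(n)\,y_{n+2,2n}+\sum_{j=0}^{n-1}\bigl(A(n)-A(j)\bigr)y_{2n+j+1}\ \ge\ A(n). \tag{7}$$

To see the idea, consider a schedule with two batches. The first starts $i$ periods before period $n+1$, and the second fills the last $n-j$ periods. If $j\ge i$, the first batch must run for $j-i$ periods beyond period $n$, at cost $C(j-i)$. Then (7) reduces to (6). Note that the $x$-coefficients of (7) increase only from period $n$ to period $n+1$.

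**Proof of Lemma 1.** All terms are nonnegative, so we may assume $y_{n+2,2n}=0$. Let $i\in\{0,\dots,n\}$ be largest with $y_{n+1-i}=1$, and let $i=0$ if there is no such index. Let $j\ge0$ be smallest with $y_{2n+j+1}=1$, and let $j=n$ if there is none.

There is no startup in the periods $n+2,\dots,2n+j$. Hence the production in $n+1,\dots,2n+j$ occupies the first $u$ of these periods, for some $u\le n$. Total production is at most $i+u+n-j$, so $u\ge j-i$. The left-hand side of (7) is therefore at least $A(i)+C(j-i)+A(n)-A(j)\ge A(n)$. □

A *relaxation* of an instance is a finite system of linear inequalities in the original variables that holds for all feasible solutions. An equation counts as two inequalities. A relaxation is *exact* if its minimum equals the optimal value of the instance for every admitted objective. In these terms, [12] gives an exact relaxation of size $O(T^2)$ for (2)–(5) with Wagner–Whitin costs.

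**Theorem 2.** *Every exact relaxation of DLSP-I, DLSP-M or DLSP-B of order $n$ has at least $2^n$ inequalities.*

An exponential family can still have a simple form. The next theorem shows that the coefficients are also essentially arbitrary. Let $\pi_t$ denote the coefficient of $x_t$ in an inequality of the form $\pi z\ge\pi_0$, where $z$ is the vector of all variables. Then $\pi_t-\pi_{t+1}$ is the coefficient of the stock in period $t$ once the production variables are eliminated.

**Theorem 3.** *Let $w_1,\dots,w_m$ be positive integers with $N$ binary digits in total, where $N\le\sqrt n/128$. Every exact relaxation of DLSP-I, DLSP-M or DLSP-B of order $n$ contains an inequality such that, for some period $t$ and some $\lambda>0$,*

$$\pi_{t+k-1}-\pi_{t+k}=\lambda w_k\qquad(k=1,\dots,m). \tag{8}$$

*Moreover, the convex hull of the feasible solutions has a facet-defining inequality that satisfies (8).*

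**Corollary 4.** *The following hold for each of the three families of instances.*

*(i) Every exact relaxation with integer coefficients has a coefficient of absolute value $2^{\Omega(\sqrt T)}$.*

*(ii) If a system of $S$ inequalities with $k$ additional variables projects onto an exact relaxation, then $S\ge2^{n/(k+1)}$. Thus polynomial size requires $\Omega(T/\log T)$ additional variables.*

The proofs are given in the next section.

The results remain true if only objectives with strict inequalities are admitted, as in Theorem 3 of [12]. Indeed, the value of a linear program is continuous on the closed cone of objectives for which it is finite.

The bounds are not caused by computational hardness. For fixed $K$, all three problems are solved in polynomial time by dynamic programming over the period, the cumulative production and the number of running machines.

A 0/1 polytope in $\mathbb R^{2T}$ has at most $2^{O(T\log T)}$ facets, and these can be written with integer coefficients of size at most $2^{O(T\log T)}$ [15]. For DLSP-I the exponent in Theorem 2 is therefore optimal up to a logarithmic factor. We do not know whether the exponent $\sqrt T$ in Corollary 4 can be increased.

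## 3. Proof of the theorems

The proof of Theorem 3 has three steps. First, we show that each instance realizes every profile by an admitted objective (Lemma 5). Second, we deduce that an exact relaxation contains an inequality that inherits the equalities in (6) (Lemma 6). Third, we construct a profile in which these equalities force (8) (Lemma 7).

Condition (6) is the dual constraint of a transportation problem on the line with concave costs (cf. McCann [7]). Determining a function from the additive relations that it satisfies is a standard device for group polyhedra [4]. Universality results for other polytopes appear in [1, 2], and [2] also encodes large numbers by doubling relations.

Let $\mathcal P=\{(i,j):0\le i,j\le n,\ j\ge i-1\}$.

**Lemma 5.** *For each of the three instances of order $n$ there are an integer $\tau$ and vectors $U_i,V_j$ $(0\le i,j\le n)$ and $W_\ell$ $(-1\le\ell\le n)$ such that:*

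*(a) $z^{ij}:=U_i+V_j+W_{j-i}$ is feasible for all $(i,j)\in\mathcal P$;*

*(b) $W_\ell-W_{\ell-1}$ is the unit vector of $x_{\tau+\ell}$ for $1\le\ell\le n$;*

*(c) for every profile $(A,C)$ of order $n$ there is an admitted objective $g$ whose optimal value $\beta$ satisfies*

$$g\,z^{ij}=\beta+A(i)-A(j)+C(j-i)\qquad((i,j)\in\mathcal P). \tag{9}$$

**Proof.** Let $[p,q]$ be the vector with $x_t=1$ for $p\le t\le q$ and all other entries zero. Let $\langle t\rangle$ be the unit vector of $y_t$, with $\langle T+1\rangle=0$. For (c) it suffices to find $g$ and $\beta$ that satisfy (9) and to show that no feasible solution costs less than $\beta$, because $g\,z^{00}=\beta$.

*Part 1: DLSP-I.* Take $\tau=n$ and

$$U_i=\langle n+1-i\rangle+[n+1-i,n],\qquad V_j=\langle 2n+j+1\rangle+[2n+j+1,T].$$

Let $W_\ell=[n+1,n+\ell]$ for $\ell\ge0$, and $W_{-1}=-[n,n]$. The vector $z^{ij}$ satisfies (4) and (5) and produces $n$ units. Since the demand lies in the last $n$ periods, (2) follows. This gives (a), and (b) is clear.

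Let $g$ be the left-hand side of (7), and let $\beta=A(n)$. Then (9) holds, and Lemma 1 gives (c).

*Part 2: DLSP-M.* Take $\tau=0$ and

$$U_i=(K-1)\langle1\rangle+(K-2)[1,T]+\langle5n+1-i\rangle+[5n+1-i,T],$$

$$V_j=\langle9n+j+1\rangle+[9n+j+1,T].$$

Let $W_\ell=[1,\ell]$ for $\ell\ge0$, and $W_{-1}=-[T,T]$. The vector $z^{ij}$ satisfies (4) and has $K-2\le x_t\le K$ for all $t$. It produces $(K-2)T+6n=d_{1,T}$ units. The lower bound on $x_t$ gives (2) for $t\le7n$, and the upper bound gives (2) for $t>7n$. Thus (a) and (b) hold.

Define $g$ by $c_t=\gamma_t$ for $t\le4n$, $c_t=0$ for $t>4n$, and

$$f_1=0,\qquad f_{5n+1-i}=2n+A(i)\ \ (0\le i\le n),\qquad f_{9n+j+1}=A(n)-A(j)\ \ (0\le j<n).$$

All other startups cost $4n$. Put $\beta_0=(K-2)C(4n)$ and $\beta=\beta_0+2n+A(n)$. Then (9) holds, and $\beta\le\beta_0+4n$.

Suppose that a feasible solution costs less than $\beta$. Its production cost is at least $\beta_0$, since $c$ is nonincreasing and $x_{1,t}\ge(K-2)t$. So it has no startup of cost $4n$, and at most one startup in the periods $4n+1,\dots,5n+1$.

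It follows that $x$ is nonincreasing on the periods $1,\dots,4n$. On these periods it is a sum of $K$ possibly empty batches $[1,u_k]$, with cost $\sum_kC(u_k)$. Put $u=x_{1,4n}-4n(K-2)\ge0$. By concavity, moving a unit from one batch to another that is at least as long does not increase this cost. Repeating this with the lengths bounded by $4n$ gives

$$\sum_kC(u_k)\ge\beta_0+C(\min\{u,4n\}).$$

As $C(4n)\ge4n$, we must have $u<4n$. Hence $x_{4n}\le K-2$.

Without a startup in $4n+1,\dots,5n+1$, total production would be at most $(K-2)T+u+2n<d_{1,T}$. So there is exactly one, say in period $5n+1-i$. Let $j\ge0$ be smallest with $y_{9n+j+1}>0$, and let $j=n$ if there is none. Total production is at most $(K-2)T+u+(5n+i)+(n-j)$, so $u\ge j-i$. The cost is then at least

$$\beta_0+C(j-i)+2n+A(i)+A(n)-A(j)\ge\beta,$$

a contradiction.

*Part 3: DLSP-B.* Extend $A$ by $A(i)=0$ for $i<0$ and $A(i)=A(n)$ for $i>n$. Then (6) holds for all integers $i$ and all $0\le j\le n$. Write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. With $\alpha_k=A(k+1)-2A(k)+A(k-1)$ we have

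$$A(i)=\sum_{k=0}^n\alpha_k(i-k)^+\qquad(i\in\mathbb Z).$$

Put $M=A(n)+\gamma_1+(n+1)\sum_k\alpha_k^-$ and $\beta=2M$. Define $g$ as follows.

- The startup costs are $f_1=0$ and $f_{2n+3+j}=M+A(n)-A(j)$ for $0\le j\le n$. All other startups cost $2M$.
- Let $h_t=\gamma_{t-1}-\gamma_t$ for $2\le t\le n$, and let $h_{n+1}=\gamma_n$, $b_{n+2}=\gamma_1$ and $h_{2n+2}=M$.
- Let $b_{3n+2+k}=\alpha_k^+$ and $h_{4n+3+k}=\alpha_k^-$ for $0\le k\le n$.
- All other $h_t$ and $b_t$ are zero.

Suppose that a feasible solution costs less than $2M$. After period 1 it has at most one startup, and this lies in $2n+3,\dots,3n+3$. If it had none, all $2n+2$ units would be made in the first $2n+2$ periods, and $s_{2n+2}\ge n+1\ge2$ would cost at least $2M$. So it has exactly one, say in period $2n+3+j$. Then $s_{2n+2}<1$, so the batch starting in period 1 has length $u\le n+1$. With $i=j+1-u\le n+1$, the production is

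$$[1,u]+[2n+3+j,\ 4n+3+i]. \tag{10}$$

For any schedule (10) with $0\le u\le n+1$ and $0\le j\le n$, the cheapest backlog is $r_t=(d_{1,t}-x_{1,t})^+$. It gives

$$s_t=\min\{u,t\}\ \ (t\le n+1),\qquad r_{n+2}=(1-u)^+,\qquad s_{2n+2}=0,$$

$$r_{3n+2+k}=(i-k)^+,\qquad s_{4n+3+k}=n+1-(i-k)^+\qquad(0\le k\le n).$$

The first line contributes $\gamma_1+C(u-1)$ to the cost. The second contributes $A(i)+(n+1)\sum_k\alpha_k^-$. With the startup, the total is $\beta+A(i)-A(j)+C(j-i)\ge\beta$. Hence no solution costs less than $\beta$.

For $(i,j)\in\mathcal P$, let $z^{ij}$ be the schedule (10) with $u=j-i+1$ and with startups in periods $1$ and $2n+3+j$. Use the cheapest backlog, except that $r_t=n+1$ for $n+2<t<3n+2$, $t\ne2n+2$. These periods have $h_t=b_t=0$, so (9) holds.

The backlog $r_{2n+2}$ equals $i+(n-j)$. The backlog $r_{n+2}$ equals $1$ if $j-i=-1$, and $0$ otherwise. Every other backlog is constant or depends only on $i$. The second batch equals $[2n+3+j,3n+2]+[3n+3,4n+3+i]$. Thus $z^{ij}$ has the form required in (a), where $W_\ell=[1,\ell+1]$ for $\ell\ge0$ and $W_{-1}$ is the unit vector of $r_{n+2}$. Property (b) holds with $\tau=1$. □

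Given a profile, call $(i,j)\in\mathcal P$ *tight* if (6) holds with equality. A *companion* of the profile is a pair of real functions $A'$ on $\{0,\dots,n\}$ and $C'$ on $\{-1,\dots,n\}$ such that

$$A'(j)-A'(i)=C'(j-i)\qquad\text{for all tight }(i,j).$$

No monotonicity or concavity is required of a companion. For a function $F$ put $\Delta F(\ell)=2F(\ell)-F(\ell-1)-F(\ell+1)$.

For a linear function $\pi$ of the variables, define $A_\pi(i)=\pi U_i$ and $C_\pi(\ell)=\pi(W_\ell-W_0)$. By Lemma 5(b),

$$\Delta C_\pi(\ell)=\pi_{\tau+\ell}-\pi_{\tau+\ell+1}\qquad(1\le\ell<n). \tag{11}$$

**Lemma 6.** *Let $(A,C)$ be a profile of order $n$, and let $0\le\ell<n$ with $\Delta C(\ell)\ne0$. Every exact relaxation of one of the three instances contains an inequality $\pi z\ge\pi_0$ such that $(A_\pi,C_\pi)$ is a companion and $\Delta C_\pi(\ell)/\Delta C(\ell)>0$. Some feasible solution satisfies this inequality strictly.*

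**Proof.** For every $\pi$ and all $(i,j)\in\mathcal P$,

$$\pi z^{ij}-\pi z^{jj}=A_\pi(i)-A_\pi(j)+C_\pi(j-i). \tag{12}$$

Take $g$ and $\beta$ from Lemma 5. By (9) and (12), the function $D=A_g-A$ satisfies $D(j)-D(i)=(C_g-C)(j-i)$ on $\mathcal P$. The pairs with $j=i+1$ show that $D$ is affine. Hence $C_g-C$ is linear, and $\Delta C_g(\ell)=\Delta C(\ell)$. The same argument shows that $\Delta C_\pi(\ell)=0$ whenever $\pi$ is constant on all feasible solutions.

By exactness and linear programming duality, $gz\ge\beta$ is a combination, with positive multipliers, of some inequalities of the relaxation. Each of these holds with equality at every optimal solution, in particular at $z^{ij}$ for all tight $(i,j)$. The pairs $(j,j)$ are tight, so by (12) each of these inequalities yields a companion.

Finally, $\Delta C_\pi(\ell)$ is linear in $\pi$. So for at least one of these inequalities it is nonzero and has the sign of $\Delta C_g(\ell)$. This $\pi$ is not constant on the feasible solutions. □

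**Lemma 7.** *Let $w$, $N$ and $n$ be as in Theorem 3. There are a profile $(A,C)$ of order $n$ and an integer $Q\ge1$ with $Q+m\le n$ such that*

$$\bigl(\Delta C(Q),\dots,\Delta C(Q+m-1)\bigr)$$

*is a positive multiple of $w$, and the corresponding vector for every companion $(A',C')$ is a real multiple of $w$.*

**Proof.** We construct a concave function $E$, and a list of sums of its values that are integers. We then turn the list into a walk whose tight pairs enforce these sums.

*Part 1: an addition chain.* Put $\omega_k=w_k/2^N\in(0,1)$ and $\zeta_k=\sum_{k'=1}^k(\omega_1+\dots+\omega_{k'})$. We claim that there is a sequence $\theta_0=0,\theta_1,\dots,\theta_q$ in $\mathbb R/\mathbb Z$, with $2\le q\le8N$, that contains $\zeta_1,\dots,\zeta_m$ and in which every $v\ge1$ satisfies

$$\theta_v+\theta_{v'}+\theta_{v''}=0\quad\text{or}\quad 2\theta_v+\theta_{v'}=0\qquad\text{for some }v',v''<v. \tag{13}$$

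One step of type (13) appends the negative of an earlier term. So two steps append the sum of two earlier terms, or a half of an earlier term. Starting from $1\equiv0$, we obtain $2^{-1},\dots,2^{-N}$ by $N$ halvings. All $\omega_k$ are then obtained by at most $N$ additions, and all $\zeta_k$ by at most $2m\le2N$ further additions. This proves the claim.

Put $Q=m+q$ and $L=2Q+1$. Then $3\le Q\le9N$.

*Part 2: the function $E$.* Let $E(\ell)=e_1+\dots+e_\ell$ for $\ell\ge0$, where

$$e_1=2Q+2+\tfrac1Q,\qquad e_\ell=2+\tfrac1Q\ \ (2\le\ell\le Q),\qquad e_\ell=e_{\ell-1}-\tfrac{\eta_\ell}{Q}\ \ (Q<\ell\le2Q),$$

and $e_L=1$, $e_\ell=0$ for $\ell>L$. Thus

$$E(\ell)=2Q+2\ell+\ell/Q\qquad(1\le\ell\le Q). \tag{14}$$

The numbers $\eta_\ell\in[0,1)$ are chosen as follows. First let $\eta_{Q+k}=\omega_k$ for $1\le k\le m$. Then

$$\Delta E(Q+k-1)=\omega_k/Q,\qquad QE(Q+k)\equiv-\zeta_k\pmod1. \tag{15}$$

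Next put $\rho(0)=Q$ and $\rho(v)=Q+m+v$ for $1\le v\le q$. For $v=1,\dots,q$ in turn, choose $\eta_{\rho(v)}\in[0,1)$ such that

$$QE(\rho(v))\equiv\theta_v\pmod1. \tag{16}$$

This congruence also holds for $v=0$.

We have $e_{2Q}>1$, so the sequence $(e_\ell)$ is nonincreasing and nonnegative. For $\ell\ge L$ the function $E$ equals the constant $H:=E(2Q)+1$, and $H\le6Q+3\le7Q$.

*Part 3: the relations.* A *relation* is a tuple $(\ell_1,\dots,\ell_p)$ with entries in $\{1,\dots,2Q\}$ such that $E(\ell_1)+\dots+E(\ell_p)$ is an integer. If this sum is only a multiple of $1/Q$, then by (14) we can *complete* the tuple to a relation by appending one entry from $\{1,\dots,Q\}$. Let $\mathcal R$ be the following list of relations:

1. $(1,\dots,1)$ with $Q$ entries, the one-entry tuple $(Q)$, and both $(1,\ell,Q-\ell-1)$ and $(\ell+1,Q-\ell-1)$ for $1\le\ell\le Q-2$;
2. for each $v\ge1$, the completion of $(\rho(v),\rho(v'),\rho(v''))$ or of $(\rho(v),\rho(v),\rho(v'))$, according to (13);
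3. for each $k\le m$, the completion of $(Q+k,\rho(v))$, where $\theta_v=\zeta_k$.

These are relations by (14)–(16). Together they have $6Q-9+4q+3m<10Q$ entries.

Suppose that a real function $\delta$ sums to zero over each relation in $\mathcal R$. The first group gives $\delta(1)=\delta(Q)=0$. It also shows that $\delta(\ell)=0$ implies $\delta(Q-\ell-1)=0$ and then $\delta(\ell+1)=0$, for $1\le\ell\le Q-2$. So $\delta$ vanishes on $\{1,\dots,Q\}$. The second group gives $\delta(\rho(v))=0$ by induction on $v$, and the third gives $\delta(Q+k)=0$. Hence

$$\delta(\ell)=0\qquad(1\le\ell\le2Q). \tag{17}$$

*Part 4: the profile.* We define heights $B(0),\dots,B(n)$ step by step. A *rise of length $\ell$* consists of $\ell$ steps with increments $e_1,\dots,e_\ell$. A *descent* consists of steps with increment $-1$, continued until the height lies in $[0,1)$.

Start with $B(0)=B(1)=0$. Go through the relations in $\mathcal R$. For each entry $\ell$ of the current relation, append a rise of length $\ell$ followed by a descent. Let $n'$ be the position reached after the last relation. Then append a rise of length $L$, and keep the height constant up to position $n$.

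The part of the walk that belongs to a relation $(\ell_1,\dots,\ell_p)$ starts and ends at height $0$, since $\sum_aE(\ell_a)$ is an integer. It contains exactly $\sum_aE(\ell_a)$ downward steps.

Each entry uses at most $2Q+H\le9Q$ steps, so $n'\le90Q^2$. Therefore

$$2n'+L\le200Q^2\le(128N)^2\le n, \tag{18}$$

and the walk fits. We have $0\le B\le H$ throughout, and $B(j)=H$ for $n'+L\le j\le n$. Every descent has at least $\lfloor e_1\rfloor>L$ steps.

Put $A(k)=B(k)+k$. Put $C(\ell)=E(\ell)+\ell$ for $\ell\ge0$, and $C(\ell)=0$ for $\ell<0$. Then $\gamma_\ell=e_\ell+1$ is nonincreasing and at least $1$ for $\ell\ge1$. Also $A(0)=0$ and $A(n)=n+H\le2n$.

We verify (6). For $j\le i$ it holds because no step of $B$ is below $-1$. For $j>i$ we need $B(j)-B(i)\le E(j-i)$. If $j-i\ge L$, this follows from $0\le B\le H$. If $j-i<L$, the steps from $i$ to $j$ meet at most one rise. Their positive increments are then at most $j-i$ terms of $(e_\ell)$ with distinct indices, and these sum to at most $E(j-i)$.

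So $(A,C)$ is a profile. By (15), $\Delta C(Q+k-1)=w_k/(2^NQ)$ for $1\le k\le m$.

*Part 5: the companions.* Let $(A',C')$ be a companion. We may subtract $A'(0)+\mu k$ from $A'(k)$ and $\mu\ell$ from $C'(\ell)$, for any $\mu$. This gives another companion and does not change $\Delta C'$. So we may assume $A'(0)=A'(1)=0$. Put $\kappa=C'(-1)$.

A pair $(i,j)$ with $B(i)=0$, $B(j)=H$ and $j-i\ge L$ is tight. For $n'+L\le j\le n$, the pairs $(0,j)$ and $(1,j)$ therefore give $C'(j)=A'(j)=C'(j-1)$. So $C'$ equals $A'(n)$ on $\{n'+L,\dots,n\}$.

Now let $i\le n'$ with $B(i)=0$. The pair $(i,n)$ is tight, and $n-i\ge n'+L$ by (18). Hence $A'(i)=A'(n)-C'(n-i)=0$. In particular, $A'$ vanishes at both ends of the part of the walk that belongs to any relation.

A rise of length $\ell$ from position $k$ gives the tight pair $(k,k+\ell)$, so $A'$ changes by $C'(\ell)$ along it. A downward step from $k-1$ to $k$ gives the tight pair $(k,k-1)$, so $A'$ changes by $-\kappa$ along it. For each $(\ell_1,\dots,\ell_p)\in\mathcal R$ we obtain

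$$\sum_{a=1}^pC'(\ell_a)-\kappa\sum_{a=1}^pE(\ell_a)=0.$$

By (17), $C'=\kappa E$ on $\{1,\dots,2Q\}$. Thus $\Delta C'(Q+k-1)=\kappa w_k/(2^NQ)$ for $1\le k\le m$. □

**Proof of Theorem 3.** Apply Lemma 6 with $\ell=Q$ to the profile of Lemma 7. The resulting inequality has $\Delta C_\pi(Q+k-1)=\lambda w_k$ for all $k$, and $\lambda>0$ because $\Delta C_\pi(Q)>0$. By (11), this is (8) with $t=\tau+Q$.

For the last statement, take as relaxation the equations of the affine hull together with one inequality for each facet of the convex hull. The inequality given by Lemma 6 is strict at some feasible solution, so it is one of the facet-defining inequalities. □

**Proof of Theorem 2.** Let $C(\ell)=\max\{\ell,0\}$. For $\sigma\in\{0,1\}^n$ let $A(k)=\sigma_1+\dots+\sigma_k$. Then $(A,C)$ is a profile with $\Delta C(0)=-1$. The pair $(k-1,k)$ is tight if $\sigma_k=1$, and $(k,k-1)$ is tight if $\sigma_k=0$. Lemma 6 with $\ell=0$ gives an inequality of the relaxation with $C_\pi(1)>-C_\pi(-1)$ and

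$$A_\pi(k)-A_\pi(k-1)=\begin{cases}C_\pi(1)&\text{if }\sigma_k=1,\\ -C_\pi(-1)&\text{if }\sigma_k=0.\end{cases}$$

The vectors $U_i$ and $W_\ell$ do not depend on the profile, so $\pi$ determines $\sigma$. The $2^n$ choices of $\sigma$ therefore give distinct inequalities. □

**Proof of Corollary 4.** In all three instances $T\le10n$.

For (i), let $n$ be large and apply Theorem 3 to $w=(1,2^p)$ with $p=\lfloor\sqrt n/128\rfloor-2$. If the coefficients are integers, then $\lambda\ge1$. So two of them differ by at least $2^p$.

For (ii), let $G$ be the $S\times k$ matrix of coefficients of the additional variables. The projection is described by one inequality for each extreme ray of $\{\mu\ge0:\mu G=0\}$. Such a ray is determined by its support, which has at most $k+1$ elements. There are thus at most $S^{k+1}$ of them, and Theorem 2 gives $S^{k+1}\ge2^n$. □
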